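# Approximation Ratios for Collaborative $l_0$ Hyperspectral Unmixing and the Widths of the Spectral Library

Claude

*Autonomous unpublished manuscript*

***Abstract*—Collaborative sparse unmixing explains all pixels of an image by a few spectra from a library. Its $l_0$ formulation is NP-hard, and this paper asks how well it can be solved in polynomial time. Let the abundances be non-negative and sum to one. Let $\sigma>0$ be the root-mean-square residual of the fit by the whole library, $D$ the diameter of the library, and $w_n$ its distance from the best $n$-dimensional affine subspace. Put $d=\min\{n\ge1:w_n\le n\sigma\}$. Firstly, we give a randomized algorithm with approximation ratio $O(d\log^2(2+D/\sigma))$. It needs no incoherence, pure pixels or noise model. Secondly, we show that this is nearly optimal for every positive, non-increasing, efficiently computable bound on the widths. With $d$ computed from that bound, ratio $O(d^{1-\varepsilon})$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and ratio $O(d/\log^2(2d))$ is impossible unless NP has randomized quasi-polynomial algorithms. Thirdly, when only $D/\sigma\le R$ is known, the best ratio is $(1+o(1))R/\sqrt8$ as $R\to\infty$. The lower bound here assumes the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The first two results extend to the model without the sum-to-one constraint when the abundance sums are bounded.**

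***Index Terms*—Hyperspectral image, collaborative sparse unmixing, $l_0$ norm, approximation algorithm, Kolmogorov width, hardness of approximation.**

## I. Introduction

A hyperspectral pixel usually records several materials at once. Linear unmixing writes it as a combination of material spectra (endmembers) with non-negative weights (abundances) [2]. In sparse unmixing the endmembers come from a known library. The collaborative version requires one small set of endmembers to serve the entire image [3].

The natural objective is the fitting error plus a penalty on the number of endmembers used. Shi, Shi, Zhou and Xu [1] attack this NP-hard objective directly, using ADMM with row hard thresholding. They argue that an acceptable suboptimal solution can be found in polynomial time. Their theorem shows that an augmented Lagrangian decreases under certain conditions, but it does not compare the output with the optimum. This leaves a basic question: *how close to the optimum can a polynomial-time algorithm come, and which property of the library decides this?*

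Four kinds of earlier results bear on the question.

- Recovery theorems for greedy and subspace methods need incoherence, rank or identifiability conditions [4], [5].
- Dimension-free methods go back to Maurey's sampling argument [6]. The closest work is by Blum, Har-Peled and Raichel [7]. If $k$ points approximate the convex hull of a set in the unit ball within $\varepsilon$, they find $O(k/\varepsilon^{2/3})$ points with error $O(\varepsilon^{1/3})$. Related trade-offs are known for conic hulls [8] and for a single non-negative linear system [9]. These bounds do not improve when the spectra are smooth. Faster rates for smooth dictionaries are known for one target vector [10], but they do not give a support shared by many pixels.
- Covering methods [11], [12] lose a factor proportional to the dimension, times a logarithm of the optimum.
- Inapproximability results for sparse regression [9], [13], [14] concern one target vector and do not account for the smoothness of the dictionary.

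We answer the question in terms of an *effective dimension* $d$, the first $n$ at which the $n$th width of the library falls to $n$ times the noise level. For abundances that sum to one, there are three contributions.

1. We give an algorithm whose ratio is $d$ up to logarithms of $D/\sigma$ (Theorems 1 and 2). It has no other dependence on the numbers of spectra, bands, pixels or endmembers. For widths of order $n^{-\nu}$, dimension-free sampling leads to order $\sigma^{-1}$, and projection followed by covering leads to order $\sigma^{-1/(\nu+1/2)}$. Our ratio has order $\sigma^{-1/(\nu+1)}$, up to logarithms.

2. Under standard complexity assumptions, we prove a nearly matching lower bound for every efficiently computable positive width profile (Theorem 4). In particular, the exponent $1/(\nu+1)$ is optimal.

3. Without smoothness, we find the asymptotically exact threshold $D/(\sqrt8\,\sigma)$ (Theorems 3 and 5). Its lower bound uses the Unique Games Conjecture.

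Corollary 1 and Theorem 4(c) carry the first two contributions over to the model of [1], which omits the sum-to-one constraint.

Section II defines the model. Section III presents the algorithms. Section IV gives the lower bounds and a discussion, and Section V concludes. All proofs are in the Appendix.

## II. Collaborative Sparse Unmixing Model

Let $\mathbf A=[\mathbf a_1,\dots,\mathbf a_m]\in\mathbb R^{L\times m}$ be the library and $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_K]\in\mathbb R^{L\times K}$ the image. For $\lambda\ge0$, the problem is

$$\min_{\mathbf X}\ \frac1K\|\mathbf Y-\mathbf A\mathbf X\|_F^2+\lambda\|\mathbf X\|_{2,0}\quad\text{subject to }\ \mathbf X\ge0,\ \ \mathbf 1^T\mathbf X=\mathbf 1^T, \tag{1}$$

where $\|\mathbf X\|_{2,0}$ counts the non-zero rows. For a nonempty set $T\subseteq[m]=\{1,\dots,m\}$, define

$$e_j(T)=\operatorname{dist}\big(\mathbf y_j,\operatorname{conv}\{\mathbf a_i:i\in T\}\big)^2,\qquad E(T)=\frac1K\sum_je_j(T).$$

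Problem (1) amounts to minimizing $J(T)=E(T)+\lambda|T|$. Let $J^*$ be the minimum. A randomized algorithm has *ratio* $\rho$ if its output satisfies $\mathbb E J(T)\le\rho J^*$.

The *noise level* $\sigma$, the *excess error* $\Delta$ and the *diameter* $D$ are given by

$$\sigma^2=E([m]),\qquad \Delta(T)=E(T)-\sigma^2,\qquad D=\max_{i,l}\|\mathbf a_i-\mathbf a_l\|.$$

No distribution is assumed for the noise. The quantity $D^2/\sigma^2$ plays the role of a signal-to-noise ratio. By the triangle inequality,

$$E(\{i\})\le(\sigma+D)^2\quad\text{for every }i. \tag{2}$$

The affine Kolmogorov widths of the library are

$$w_n=\min_{\mathcal V}\max_i\operatorname{dist}(\mathbf a_i,\mathcal V),$$

where $\mathcal V$ ranges over affine subspaces of dimension at most $n$. For example, suppose the orthonormal cosine coefficients of every spectrum satisfy $\sum_{f\ge1}f^{2\nu}\hat a_f^{\,2}\le1$. Truncating the expansion gives $w_n\le(n+1)^{-\nu}$.

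For $\sigma>0$, the *effective dimension* is

$$d=\min\{n\ge1:\ w_n\le n\sigma\}. \tag{3}$$

We assume $D>0$ throughout, so $d\le\min(L,\lceil D/\sigma\rceil)$.

Norms are Euclidean unless marked, $\log$ has base two, and $C$ denotes an absolute constant that may change between occurrences. Inputs are rational. We ignore the exponentially small errors caused by computing probabilities to polynomially many bits.

## III. Approximation Algorithms for Collaborative $l_0$ Unmixing

### A. A leave-one-out bound

Write $\mathbf b_{ij}=\mathbf a_i-\mathbf y_j$. Let $\mathbf r_j(T)$ be the point of $\operatorname{conv}\{\mathbf b_{ij}:i\in T\}$ nearest to the origin, so that $e_j(T)=\|\mathbf r_j(T)\|^2$. Define the *violation* of spectrum $i$ by

$$v_j(T,i)=\langle\mathbf r_j(T),\ \mathbf r_j(T)-\mathbf b_{ij}\rangle .$$

Convexity of the squared norm gives, for all nonempty $S$ and $T$,

$$e_j(T)\le e_j(S)+2\max_{i\in S}v_j(T,i). \tag{4}$$

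Thus a set that fits a pixel much better than $T$ must contain a large violation. The next lemma shows that large violations are rare when $T$ is a random sample.

**Lemma 1.** *Let $w\ge w_n$ and $0<\gamma\le D^2$, and put*

$$h(\gamma)=10(n+1)\log\frac{2D^2}{\gamma}+\frac{2w^2}{\gamma}. \tag{5}$$

*Let $Q$ be the set formed by $s\ge1$ independent draws from any distribution on $[m]$, and let $i$ be one more independent draw. Then, for every pixel $j$,*

$$\Pr\{v_j(Q,i)\ge\gamma\}\le\frac{h(\gamma)}{s+1}.$$

*Proof.* See Appendix A. □

Leave-one-out bounds are classical when expressed by dimension alone [15] or by radius and margin [16]. In (5), the low-dimensional and high-dimensional parts of the library contribute additively, and the diameter enters only through a logarithm.

### B. The reweighted sampling algorithm

Algorithm 1 works in phases with decreasing tolerance. Each phase weights the pixels by their current excess error. It then learns a sampling distribution on the library by raising the weights of violating spectra. Reweighting violators is Clarkson's idea [11], and we use its exponential-weights form [17].

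**Algorithm 1** Pseudo-code for reweighted endmember sampling

1. **Input:** $\mathbf A$, $\mathbf Y$ and parameters $k,n,w,\varepsilon,\gamma$.
2. **Initialization:** set $\eta=\varepsilon/4$, $\theta=2\eta/k$, $H=\lceil2k^2\eta^{-2}\ln m\rceil$ and $T=\{1\}$.
3. **For** $\ell=1,\dots,\lceil\log(4D^2/\gamma)\rceil$:
   - Set $\gamma_\ell=2^{-\ell}D^2$ and $s_\ell=\lceil2k\,h(\gamma_\ell)/\eta\rceil$.
   - If $\Delta(T)=0$, return $T$. If $s_\ell\ge m$, return $[m]$.
   - Set $c_j=\dfrac{e_j(T)-e_j([m])}{K\Delta(T)}$, and let $\mathbf p^1$ be uniform on $[m]$.
   - **For** $\tau=1,\dots,H$:
     - Form $Q_\tau$ from $s_\ell$ independent draws from $\mathbf p^\tau$.
     - Set $g_i^\tau=\sum_jc_j\,1(v_j(Q_\tau,i)\ge\gamma_\ell)$ for all $i$.
     - Set $p_i^{\tau+1}\propto p_i^\tau\exp(\theta g_i^\tau)$.
   - Replace $T$ by the set $T\cup Q_\tau$ with the smallest error $E$.
4. **Output:** $T$.

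**Theorem 1.** *Assume $\sigma\le D$. Let $1\le k\le m$, $0\le n\le L$, $w\ge w_n$, $0<\varepsilon\le1$ and $0<\gamma\le D^2$. Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. Its output satisfies*

$$|T|\le\frac{Ck}{\varepsilon}\left[(n+1)\log^2\frac{2D^2}{\gamma}+\frac{w^2}{\gamma}\right], \tag{6}$$

*and for every nonempty $S$ with $|S|\le k$,*

$$\mathbb E\,\Delta(T)\le(1+\varepsilon)\Delta(S)+\gamma. \tag{7}$$

*Proof.* See Appendix B. □

Balancing (6) against (7) gives the main upper bound.

**Theorem 2.** *There is a randomized polynomial-time algorithm that, on every instance of (1) with $\sigma>0$, returns $T$ with*

$$\mathbb E J(T)\le C\,d\,\log^2(2+D/\sigma)\,J^*.$$

*The algorithm needs neither the widths nor the number of endmembers as input.*

The model of [1] keeps only the constraint $\mathbf X\ge0$. Call $B$ an *abundance bound* if every non-negative least-squares fit of a pixel by a subset of the library has coefficient sum at most $B$. For non-zero, non-negative spectra, any $B\ge\sqrt L\max_j\|\mathbf y_j\|/\min_i\|\mathbf a_i\|_1$ is an abundance bound.

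**Corollary 1.** *Given an abundance bound $B$, Theorem 2 also holds without the sum-to-one constraint. In this case $\sigma^2$ is the mean squared residual of the non-negative fit by the whole library, and $D$ and $d$ refer to the extended library $\{\mathbf 0,B\mathbf a_1,\dots,B\mathbf a_m\}$.*

*Proof of Theorem 2 and Corollary 1.* See Appendix C. □

### C. Randomized row thresholding for general libraries

When nothing is known about the widths, a different method gives a sharp constant. For $t>0$, consider the convex program

$$\min_{\mathbf X,\mathbf z}\ \Phi=\frac1K\sum_j\left[\Big\|\sum_ix_{ij}\mathbf b_{ij}\Big\|^2+\frac1t\sum_i\frac{x_{ij}^2\|\mathbf b_{ij}\|^2}{z_i}\right]+\lambda t\sum_iz_i, \tag{8}$$

subject to $0\le x_{ij}\le z_i\le1$ and $\sum_ix_{ij}=1$, with $0/0=0$. After solving it, keep each row $i$ independently with probability $\min(1,tz_i)$. Add spectrum 1 to the selection and refit.

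Relaxations of this type have been combined with random rounding in sparse regression [18]. Here the variance term is centered at each pixel, which lets us apply the following inequality.

**Lemma 2.** *For every probability vector $\mathbf x$,*

$$\sum_ix_i^2\|\mathbf a_i-\mathbf A\mathbf x\|^2\le D^2/8 .$$

**Theorem 3.** *On instances of (1) with $D\le R\sigma$, the procedure above with $t=R/\sqrt8$ runs in polynomial time and has ratio $(1+o(1))R/\sqrt8$. The $o(1)$ term depends only on $R$ and vanishes as $R\to\infty$.*

*Proof of Lemma 2 and Theorem 3.* See Appendix D. □

## IV. Lower Bounds and Discussion

### A. Sources of hardness

A *constraint graph* is a bipartite multigraph $(U,V,F)$ with a finite label set. Each edge $f=uv$ carries a set $\Pi_f$ of allowed label pairs. The *value* of the graph is the largest fraction of edges satisfied by one labeling of the vertices. We use two theorems and one hypothesis.

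**(H1)** For every constant $c$, it is NP-hard to distinguish value $1$ from value at most $(\log M)^{-c}$. Here $M$ is the size of the instance, including its label set [19].

**(H2)** For $0<\delta\le1/2$, a 3SAT formula of size $Z$ can be mapped to a constraint graph in time $Z^{O(\log(1/\delta))}$. The value is $1$ if the formula is satisfiable and at most $\delta$ otherwise. This is the PCP theorem with parallel repetition [20].

**(UG)** For every $\delta>0$, there is a finite abelian label group for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$, with all constraints of the form $\beta=\alpha+s_f$.

Statement (UG) is Khot's Unique Games Conjecture [21] in its equivalent linear form [22]. A proof of the conjecture appears in the recent preprint [23]. We keep it as an explicit hypothesis, and only Theorem 5 uses it.

### B. Lower bounds

A *profile* is a sequence $\omega_0\ge\omega_1\ge\dots>0$ such that $\omega_n$ can be computed within a factor of two in time polynomial in $n$. A library *obeys* the profile if $w_n\le\omega_n$ for all $n$. Put

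$$d_\omega=\min\{n\ge1:\omega_n\le n\sigma\}.$$

For such libraries $d\le d_\omega$ and $D\le2\omega_0$. Theorem 2 therefore gives ratio $O(d_\omega\log^2(2+\omega_0/\sigma))$.

**Theorem 4.** *Fix a profile. Consider randomized polynomial-time algorithms for all instances of (1) that have $\sigma>0$ and whose library obeys the profile.*

*(a) If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, none has ratio $O(d_\omega^{1-\varepsilon})$ for any fixed $\varepsilon\in(0,1)$.*

*(b) If NP is not contained in randomized quasi-polynomial time, none has ratio $O(d_\omega/\log^2(2d_\omega))$.*

*(c) Both statements also hold without the sum-to-one constraint, for non-negative data with abundance bound $2$ whose extended library obeys the profile.*

*Proof.* See Appendices E and F. □

**Theorem 5.** *Assume (UG) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon\in(0,1)$ and every sufficiently large fixed $R$, no randomized polynomial-time algorithm has ratio $(1-\varepsilon)R/\sqrt8$ on all instances of (1) with $D\le R\sigma$.*

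*Proof.* See Appendices E and G. □

Encoding labels as columns of a linear system goes back to [24]. For Theorem 4, we compress such an encoding by a restricted isometry so that it fits the profile. For Theorem 5, the reduction first solves the semidefinite relaxation of the given game, and then uses the solution to build the library.

### C. Discussion

Table I lists some consequences. The first two rows describe $\sigma\to0$, and the last describes $R\to\infty$.

**TABLE I. Polynomial-time ratios for problem (1)**

| Instances | Achieved | Excluded if $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
|---|---|---|
| $w_n\le(n+1)^{-\nu}$ | $O(\sigma^{-1/(1+\nu)}\log^2(1/\sigma))$ | $O(\sigma^{-(1-\varepsilon)/(1+\nu)})$ |
| $w_n\le2^{-n}$ | $O(\log^3(1/\sigma))$ | $O(\log^{1-\varepsilon}(1/\sigma))$ |
| $D\le R\sigma$ | $(1+o(1))R/\sqrt8$ | $(1-\varepsilon)R/\sqrt8$, given (UG) |

Strong correlation among library spectra is usually treated as an obstacle. For the $l_0$ objective, clustering near a low-dimensional subspace improves the attainable ratio. Positivity of the spectra gives no further advantage in (1), because translating the library and the image together leaves the problem unchanged.

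These results have three limitations. They concern the objective value, and they do not assert that the selected spectra are the true materials. The lower bounds are worst-case statements about growing instances, and in Theorem 4 the noise level decreases as the instance grows. Finally, the constant in Theorem 1 has not been optimized, and no experimental claim is made.

## V. Conclusion

We have bounded the suboptimality that polynomial time forces on collaborative $l_0$ unmixing. Under the stated complexity assumptions, the best ratio for each width profile is its effective dimension, up to logarithmic factors. With sum-to-one abundances and no smoothness, it is asymptotically $D/(\sqrt8\,\sigma)$. The logarithmic gap between Theorems 2 and 4 remains open.

## APPENDIX

### A. Proof of Lemma 1

Fix a pixel. Let $\mathbf b_1,\dots,\mathbf b_{s+1}$ be any sequence of library spectra with that pixel subtracted, allowing repetitions. Let $\mathbf r=\sum_lx_l\mathbf b_l$ be the point of their convex hull nearest to the origin, where $\mathbf x$ is a probability vector. Let $\mathbf r_p$ be the nearest point after position $p$ is deleted.

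Call $p$ *critical* if $v_p:=\langle\mathbf r_p,\mathbf r_p-\mathbf b_p\rangle\ge\gamma$. We show that at most $h(\gamma)$ positions are critical. The lemma then follows because the $s+1$ draws are exchangeable.

**Step 1: an affine function for each critical position.** Optimality of $\mathbf r$ gives $\langle\mathbf r,\mathbf b_l-\mathbf r\rangle\ge0$ for all $l$, with equality when $x_l>0$. If $x_p=0$, then $\mathbf r_p=\mathbf r$ and $v_p\le0$. Hence every critical position has $x_p>0$.

For critical $p$, define

$$\psi_p(\mathbf b)=\frac{\langle\mathbf r_p,\mathbf r_p-\mathbf b\rangle+\langle\mathbf r,\mathbf b-\mathbf r\rangle}{v_p},\qquad \nabla\psi_p=\frac{\mathbf r-\mathbf r_p}{v_p}.$$

Then $\psi_p(\mathbf b_p)=1$. Optimality of $\mathbf r_p$ gives $\psi_p(\mathbf b_l)\le0$ whenever $l\ne p$ and $x_l>0$. Since $\langle\mathbf r,\mathbf r_p-\mathbf r\rangle\ge0$ and $\psi_p$ is affine,

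$$\frac{\|\mathbf r_p-\mathbf r\|^2}{v_p}\le\frac{\langle\mathbf r_p,\mathbf r_p-\mathbf r\rangle}{v_p}=\psi_p(\mathbf r)=x_p-\sum_{l\ne p}x_l|\psi_p(\mathbf b_l)| .$$

Consequently,

$$\|\nabla\psi_p\|^2\le\frac{x_p}{\gamma},\qquad\sum_{l\ne p}x_l|\psi_p(\mathbf b_l)|\le x_p. \tag{9}$$

**Step 2: grouping by abundance.** If $x_p<1$, some $l\ne p$ has $x_l>0$, and so

$$1\le\psi_p(\mathbf b_p)-\psi_p(\mathbf b_l)\le D\sqrt{x_p/\gamma}.$$

Thus every critical position has $x_p\ge\gamma/D^2$. Group the critical positions according to the interval $(2^{-c-1},2^{-c}]$, $c=0,1,\dots$, that contains $x_p$. At most $\log(2D^2/\gamma)$ groups are nonempty.

**Step 3: the size of one group.** We adapt the trace argument for the rank of perturbed identity matrices [25]. Let $I$ be a group, put $x(I)=\sum_{p\in I}x_p$, and form $\mathbf M=(\psi_p(\mathbf b_l))_{p,l\in I}$. Its diagonal entries equal one. By (9), the off-diagonal entries of each row have absolute sum at most two. Hence $\|\mathbf M\|_F^2\le5|I|$.

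Write $\mathbf b_l=\mathbf c_l+\mathbf z_l$, where the $\mathbf c_l$ lie in one affine subspace of dimension at most $n$ and $\|\mathbf z_l\|\le w$. Then $\mathbf M=\mathbf M'+\mathbf G^T\mathbf Z$. Here $\mathbf M'=(\psi_p(\mathbf c_l))$ has rank at most $n+1$, the columns of $\mathbf G$ are the $\nabla\psi_p$, and the columns of $\mathbf Z$ are the $\mathbf z_l$.

Let $\mathbf P$ be the orthogonal projector onto the column space of $\mathbf M'$. By Cauchy–Schwarz and (9),

$$\begin{aligned}|I|=\operatorname{tr}\mathbf M&=\operatorname{tr}(\mathbf P\mathbf M)+\operatorname{tr}\big((\mathbf I-\mathbf P)\mathbf G^T\mathbf Z\big)\\&\le\sqrt{5(n+1)|I|}+w\sqrt{|I|\,x(I)/\gamma}.\end{aligned}$$

Therefore $|I|\le10(n+1)+2w^2x(I)/\gamma$. The masses $x(I)$ sum to at most one, so summing over the groups gives $h(\gamma)$. □

### B. Proof of Theorem 1

Each nearest point is found by a convex quadratic program. The numbers of phases and rounds are polynomial, and each round draws fewer than $m$ indices. This proves the time bound, whether or not $w\ge w_n$.

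The output has size at most $1+\sum_\ell s_\ell$. The last tolerance lies in $(\gamma/8,\gamma/4]$, so $\sum_\ell1/\gamma_\ell\le16/\gamma$. Substituting (5) gives (6).

For (7), fix $S$ and a phase $\ell$, and condition on the set $T$ at the start of that phase. An early return has zero excess error and satisfies all the bounds below, so suppose the phase is executed. The weights $c_j$ are non-negative and sum to one.

Call pixel $j$ *bad in round $\tau$* if $e_j(Q_\tau)>e_j(S)+2\gamma_\ell$. Let $\beta_\tau$ be the total weight of these pixels. By (4),

$$\beta_\tau\le\sum_{i\in S}g_i^\tau .$$

For every sequence of gain vectors in $[0,1]^m$ and every $i$, exponential weights satisfy [17, Theorem 2.2]

$$\frac1H\sum_\tau g_i^\tau\le\frac1H\sum_\tau\langle\mathbf p^\tau,\mathbf g^\tau\rangle+\frac{\ln m}{\theta H}+\frac\theta8 .$$

With our parameters, the last two terms total at most $\eta/(2k)$. Conditionally on the earlier rounds, Lemma 1 gives

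$$\mathbb E\langle\mathbf p^\tau,\mathbf g^\tau\rangle\le\frac{h(\gamma_\ell)}{s_\ell+1}\le\frac{\eta}{2k}.$$

Summing over $i\in S$ yields $\mathbb E\big[H^{-1}\sum_\tau\beta_\tau\big]\le\eta$.

Bound $e_j(T\cup Q_\tau)$ by $e_j(T)$ for bad pixels, and by $e_j(S)+2\gamma_\ell$ for the others. This gives

$$\Delta(T\cup Q_\tau)\le\beta_\tau\Delta(T)+\Delta(S)+2\gamma_\ell .$$

The algorithm keeps the best round. Hence the expected excess $\Delta_\ell$ after phase $\ell$ satisfies

$$\Delta_\ell\le\eta\Delta_{\ell-1}+\Delta(S)+2\gamma_\ell .$$

By (2), $\Delta_0\le3D^2$. Since $\eta\le1/4$, induction gives $\Delta_\ell\le\Delta(S)/(1-\eta)+4\gamma_\ell$. At the last phase this implies (7). □

### C. Proof of Theorem 2 and Corollary 1

If $\sigma>D$, any single spectrum has ratio at most four by (2). Otherwise, run Algorithm 1 for all $k\le m$ and all $1\le n\le\min(L,2D/\sigma)$, with

$$w=n\sigma,\qquad\gamma=n\sigma^2/2\le D^2,\qquad\varepsilon=1 .$$

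Return the output with the smallest objective.

Let $S$ be optimal. The run with $k=|S|$ and $n=d$ is among those tried, and it has $w\ge w_n$ by (3). For this run $w^2/\gamma=2d$, so Theorem 1 gives

$$|T|\le Cd\log^2(2+D/\sigma)\,|S|,$$

$$\mathbb E E(T)\le\sigma^2+2\Delta(S)+d\sigma^2/2\le(2+d/2)E(S).$$

These two bounds prove Theorem 2.

For the corollary, let $J_+$ be the objective without the sum-to-one constraint, and let $J'$ be the objective (1) for the extended library. The set $\operatorname{conv}(\{\mathbf 0\}\cup\{B\mathbf a_i:i\in T\})$ lies in the cone generated by $T$ and contains each pixel's projection onto that cone. The two problems therefore have the same noise level.

It also follows that $\min J'\le J_+(S)+\lambda\le2J_+(S)$ for every nonempty $S$. Conversely, deleting the zero spectrum from a selection $T'$ gives a set with $J_+\le J'(T')$. Apply Theorem 2 to $J'$, and return the better of the resulting set and the empty set.

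Finally, a projection $\mathbf A\mathbf x$ of $\mathbf y_j$ onto a cone has norm at most $\|\mathbf y_j\|$. For non-negative spectra this gives $\sum_ix_i\|\mathbf a_i\|_1\le\sqrt L\|\mathbf y_j\|$, which justifies the stated value of $B$. □

### D. Proof of Lemma 2 and Theorem 3

Put $P_q=\sum_ix_i^q$ and $D_{il}=\|\mathbf a_i-\mathbf a_l\|$. The identity

$$\|\mathbf a_i-\mathbf A\mathbf x\|^2=\sum_lx_lD_{il}^2-\sum_{l<l'}x_lx_{l'}D_{ll'}^2$$

and the inequality $u-P_2\le u^2/(4P_2)$ give

$$\begin{aligned}\sum_ix_i^2\|\mathbf a_i-\mathbf A\mathbf x\|^2&=\sum_{i<l}x_ix_l(x_i+x_l-P_2)D_{il}^2\\&\le\frac{D^2}{4P_2}\sum_{i<l}x_ix_l(x_i+x_l)^2\\&=\frac{D^2}{4P_2}\,(P_3+P_2^2-2P_4).\end{aligned}$$

By Cauchy–Schwarz, $P_2^2\le P_3$ and $P_4\ge P_3^2/P_2$. With $\mu=P_3/P_2$, the last expression is at most $D^2\mu(1-\mu)/2\le D^2/8$. This proves Lemma 2.

**Value of the relaxation.** Let $S$ be optimal. In (8), take $\mathbf z$ to be the indicator of $S$ and $\mathbf X$ its best abundances. By Minkowski's inequality and Lemma 2,

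$$\Big(\frac1K\sum_{i,j}x_{ij}^2\|\mathbf b_{ij}\|^2\Big)^{1/2}\le\frac D{\sqrt8}+\sqrt{E(S)}\le(t+1)\sqrt{E(S)}.$$

Thus $\min\Phi\le(t+3+1/t)J^*$. In polynomial time we find a feasible point within $\sigma^2\le J^*$ of the minimum.

**Rounding.** Let $p_i=\min(1,tz_i)$, and let $\xi_i$ indicate that row $i$ is sampled. Fix a pixel and drop its index. Define $W_i=\xi_ix_i/p_i$, taken as zero when $x_i=0$, and let $W=\sum_iW_i$. Independence gives

$$\mathbb E\Big\|\sum_iW_i\mathbf b_i\Big\|^2\le\Big\|\sum_ix_i\mathbf b_i\Big\|^2+\frac1t\sum_i\frac{x_i^2\|\mathbf b_i\|^2}{z_i}.$$

Only terms with $p_i<1$ are random. Their second moments $\mathbb EW_i^2$ sum to at most $1/t$, because $x_i\le z_i$. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ then gives $\mathbb Ee^{-\theta(W-1)}\le e^{\theta^2/(2t)}$ for $\theta\ge0$. Taking $\theta=\eta t$ with $0<\eta<1$, we obtain

$$\Pr\{W<1-\eta\}\le e^{-\eta^2t/2}.$$

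When $W\ge1-\eta$, use the abundances $W_i/W$. Otherwise use spectrum 1. Since $\mathbb E|T|\le1+t\sum_iz_i$, inequality (2) yields

$$\mathbb EJ(T)\le\frac{\Phi}{(1-\eta)^2}+(1+R)^2\sigma^2e^{-\eta^2t/2}+\lambda .$$

Choose $\eta=t^{-1/3}$. Both $\sigma^2$ and $\lambda$ are at most $J^*$, so the right side is at most $(1+o(1))tJ^*$. □

### E. Two facts about constraint graphs

**Lemma 3.** *(i) A constraint graph can be converted in polynomial time into a regular one with $|U|=|V|$ and the same kinds of constraints. Its value does not decrease, and increases by a factor of at most four.*

*(ii) Let a regular graph have $N$ vertices per side and value at most $\delta$. Give each vertex $u$ a list $\Lambda_u$ of labels, with total list size $2N\tau$. For $f=uv$, put $n_f=|\Lambda_u|+|\Lambda_v|$, and call $f$ consistent if $\Pi_f$ meets $\Lambda_u\times\Lambda_v$. Then the mean of $n_f$ is $2\tau$, and the fraction of consistent edges is at most $(2\tau+1)\delta^{1/3}$.*

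*Proof.* (i) Number the edges at each vertex $u$ by the residues modulo $\deg u$, and create a copy $(u,i)$ for each residue. Suppose $f=uv$ has numbers $i$ at $u$ and $j$ at $v$. For every $p,p'\in\{1,\dots,|F|\}$, join $(u,i+p)$ to $(v,j+p')$ with constraint $\Pi_f$. Each side now has $|F|$ vertices, all of degree $|F|^2$.

Copying a labeling preserves its value. Conversely, given a labeling of the new graph, label each old vertex by a uniformly random copy. A random $p$ selects any given copy of $u$ with probability at most $2/\deg u$, and likewise for $p'$. So the fraction satisfied in the new graph is at most four times the expected fraction satisfied in the old one.

(ii) The mean follows from regularity. By Markov's inequality, at most a fraction $2\tau\delta^{1/3}$ of the edges have $n_f>\delta^{-1/3}$. Choosing a random label from each nonempty list satisfies each remaining consistent edge with probability at least $\delta^{2/3}$. These edges therefore form a fraction at most $\delta^{1/3}$. □

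Both reductions below create a gap between the optimal objectives of high-value and low-value graphs. Suppose an algorithm's ratio is smaller than this gap by a constant factor greater than one. Then Markov's inequality and independent repetition distinguish the two cases with bounded error.

### F. Proof of Theorem 4

Let $t\ge7$ be an integer, to be chosen later. Start with a regular constraint graph of size $M$ with $q$ labels, whose value is either $1$ or at most $\delta=(12t)^{-3}$.

**Step 1: construction.** Take $|F|q^2$ disjoint copies of the graph. Their union is regular and has the same value. Let $N\ge|F|q^2$ be its number of vertices per side. For an edge $f$ of the union, let $\bar f$ be the original edge.

Use distinct standard basis vectors $\mathbf g_\alpha$ for left labels, $\mathbf g'_\beta$ for right labels, $\mathbf t_u$ for vertices and $\mathbf t_{\bar f}$ for original edges, together with one more vector $\mathbf t_0$. The library consists of

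$$\begin{aligned}&\mathbf g_\alpha+\mathbf t_u&&\text{for left vertices }u\text{ and labels }\alpha,\\&\mathbf g'_\beta+\mathbf t_v&&\text{for right vertices }v\text{ and labels }\beta,\\&-\mathbf g_\alpha-\mathbf g'_\beta+\mathbf t_{\bar f}+\mathbf t_0&&\text{for original edges }\bar f\text{ and }(\alpha,\beta)\in\Pi_{\bar f}.\end{aligned}$$

Call the spectra of the third kind *auxiliary*. There are at most $N$ of them. Each edge $f=uv$ of the union gives a pixel

$$\mathbf y_f=(\mathbf t_u+\mathbf t_v+\mathbf t_{\bar f}+\mathbf t_0)/3 .$$

If the value is $1$, select the spectra of a satisfying labeling and all auxiliary spectra. These number at most $3N$, and every pixel is the average of three of them.

**Step 2: the low-value case.** Let $T$ be any selection with $|T|\le2Nt$. Its spectra of the first two kinds define lists $\Lambda_u$. By Lemma 3, at least half of the edges have $n_f\le4t$, and at most a quarter are consistent. So at least a quarter are inconsistent and have $n_f\le4t$.

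For such an edge $f=uv$, put

$$\boldsymbol\phi=\sum_{\alpha\in\Lambda_u}\mathbf g_\alpha+\sum_{\beta\in\Lambda_v}\mathbf g'_\beta-\mathbf t_u-\mathbf t_v-\mathbf t_{\bar f}+2\mathbf t_0 .$$

Every selected spectrum has a non-negative inner product with $\boldsymbol\phi$:

- A spectrum at $u$ or $v$ gives $1-1=0$.
- A spectrum at another vertex gives $0$ or $1$.
- An auxiliary spectrum of $\bar f$ gives at least $-1-1+2=0$, because $f$ is inconsistent.
- Any other auxiliary spectrum gives at least $-2+2=0$.

On the other hand, $\langle\boldsymbol\phi,\mathbf y_f\rangle=-1/3$ and $\|\boldsymbol\phi\|^2=n_f+7\le5t$. Hence $\mathbf y_f$ has distance at least $1/(7\sqrt t)$ from the convex hull of the selection.

**Step 3: compression.** Let $s=420^2t$. The current dimension is polynomial in $M$. Choose a perfect square $n\ge s$ of order $t\log M$, with a sufficiently large implied constant. Let $\boldsymbol\Gamma$ have $n$ rows and independent uniform entries $\pm1/\sqrt n$. By [26], with probability at least $0.99$,

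$$\tfrac12\|\mathbf z\|\le\|\boldsymbol\Gamma\mathbf z\|\le2\|\mathbf z\|\quad\text{for all }s\text{-sparse }\mathbf z .$$

Split an arbitrary $\mathbf z$ into blocks of $s$ coordinates, in order of decreasing magnitude. The norms of the blocks after the first sum to at most $\|\mathbf z\|_1/\sqrt s$. Therefore

$$\|\boldsymbol\Gamma\mathbf z\|\ge\frac{\|\mathbf z\|}2-\frac{5\|\mathbf z\|_1}{2\sqrt s}. \tag{10}$$

The difference between a pixel and a convex combination of spectra has $l_1$ norm at most $6$. By (10), all distances found in Step 2 remain at least $1/(28\sqrt t)$ after applying $\boldsymbol\Gamma$. This holds simultaneously for all $T$. Exact representations are preserved. The columns of $\boldsymbol\Gamma$ are unit vectors, so each compressed spectrum has norm at most $4$.

**Step 4: scaling and noise.** Compute a rational $w$ with $w\le\omega_n\le2w$, and multiply all compressed data by $w/4$. The library now lies in a ball of radius $w$ in dimension $n$, so it obeys the profile.

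Add one band that equals $0$ on the library and $\sigma_0=2w/n$ on every pixel. Then $\sigma\ge\sigma_0$, which gives $d_\omega\le n$. Set $\lambda=\sigma_0^2/N$.

If the value is $1$, then $\sigma=\sigma_0$ and $J^*\le4\sigma_0^2$. If the value is at most $\delta$, every selection either has $|T|>2Nt$ or satisfies

$$E(T)\ge\frac14\Big(\frac{w}{112\sqrt t}\Big)^2=\Big(\frac n{448t}\Big)^2t\sigma_0^2\ge t\sigma_0^2 .$$

In either case $J(T)\ge t\sigma_0^2$. We have obtained a gap of $t/4$ on instances with $d_\omega\le n=O(t\log M)$.

**Step 5: choice of $t$.** For (a), take $t=\lceil(\log M)^{2/\varepsilon}\rceil$. Statement (H1) and Lemma 3 supply the required graphs. Then $n^{1-\varepsilon}=o(t)$, so the supposed algorithm would put NP in BPP.

For (b), start from a formula of size $Z$ and take $t=2^{\lceil\log^2Z\rceil}$. By (H2) and Lemma 3, $\log M=O(\log^3Z)=O(\log^{3/2}t)$. The reduction takes quasi-polynomial time, and $n/\log^2(2n)=o(t)$. The supposed algorithm would therefore decide 3SAT in randomized quasi-polynomial time.

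**Step 6: removing the sum-to-one constraint.** For (c), repeat Step 4 with $\omega_{n+1}/3$ in place of $\omega_n$. This gives $d_\omega\le3n$. Append another band, equal to $w$ on all spectra and pixels.

If $\|\mathbf a\|\le w$, the squared distance from $(\mathbf y,w)$ to the line spanned by $(\mathbf a,w)$ is at least

$$\|\mathbf y-\mathbf a\|^2\,\frac{w^2}{w^2+\|\mathbf a\|^2}\ge\frac12\|\mathbf y-\mathbf a\|^2 .$$

Passing from convex hulls to cones thus lowers each error by a factor of at most two. The empty selection has error at least $w^2\ge t\sigma_0^2$. So the gap remains at least $t/8$.

Every pixel has norm at most $2w$, and so does its projection onto any cone. Reading the appended band shows that $2$ is an abundance bound. The extended library lies in a ball of radius $3w\le\omega_{n+1}$ in dimension $n+1$, so it obeys the profile.

It remains to make the data non-negative. Each of the $n$ compressed coordinates has absolute value at most $w/\sqrt n$. To these coordinates $\mathbf z$ and the appended band $u$, apply the linear isometry

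$$(\mathbf z,u)\mapsto\tfrac12(\mathbf o+\mathbf z,\ \mathbf o-\mathbf z,\ \mathbf o+\mathbf z,\ \mathbf o-\mathbf z),\qquad\mathbf o=\frac u{\sqrt n}\mathbf 1 .$$

All entries are now non-negative, and Step 5 applies unchanged. □

### G. Proof of Theorem 5

Put $\sigma_0=(2+\varepsilon)/R$ and $\zeta=\sigma_0^{1/4}$, with $R$ large enough that $\sigma_0<1$. Choose $\delta>0$ such that

$$8\delta+(4/\sigma_0+1)\delta^{1/3}\le\sigma_0^3. \tag{11}$$

By (UG) and Lemma 3, we may start from a regular graph with $N$ vertices per side and constraints $\beta=\alpha+s_f$. Its value is either at least $1-\delta$ or at most $\delta$.

**Step 1: vectors from the relaxation.** Consider vectors $\mathbf q_{u,\alpha}$, one for each vertex and label, subject to two conditions:

- The vectors at each vertex are orthonormal.
- For fixed vertices $u,u'$, the product $\langle\mathbf q_{u,\alpha},\mathbf q_{u',\beta}\rangle$ depends only on $\beta-\alpha$.

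For $f=uv$, write $\kappa_f=\langle\mathbf q_{u,\alpha},\mathbf q_{v,\alpha+s_f}\rangle$. Maximizing the mean of $\kappa_f$ is a bounded semidefinite program, and the identity Gram matrix is strictly feasible. Compute a feasible solution within $\delta$ of the optimum.

A labeling $\ell$ gives a feasible solution of the same value, by taking $\mathbf q_{u,\alpha}$ to be the basis vector indexed by $\alpha-\ell(u)$. So if the computed mean is below $1-2\delta$, we already know that the graph has low value. Otherwise, the numbers $\theta_f=1-\kappa_f^2\le2(1-\kappa_f)$ have mean at most $4\delta$.

**Step 2: construction.** Regard $\mathbf P_{u,\alpha}=\mathbf q_{u,\alpha}\mathbf q_{u,\alpha}^T$ as a vector with the trace inner product. Let $\mathbf t_u$ be orthonormal vectors indexed by the vertices. For $u\in U$, $v\in V$ and edges $f=uv$, define

$$\mathbf a_{u,\alpha}=(\mathbf P_{u,\alpha},\ \zeta\mathbf t_u,\ 0),\qquad\mathbf a_{v,\beta}=(-\mathbf P_{v,\beta},\ \zeta\mathbf t_v,\ 0),$$

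$$\mathbf y_f=\big(\mathbf 0,\ \zeta(\mathbf t_u+\mathbf t_v)/2,\ \sigma_0\big),\qquad\lambda=\frac{\sigma_0^2}{2N}.$$

Then $\sigma\ge\sigma_0$ and $D^2\le4+2\zeta^2$. For large $R$, it follows that $D<2+\varepsilon\le R\sigma$.

**Step 3: the high-value case.** Select the $2N$ spectra of a best labeling, and fit each pixel by the midpoint of the spectra at its two endpoints. The squared error is $\sigma_0^2+\theta_f/2$ on a satisfied edge, and at most $\sigma_0^2+1/2$ on any edge. Hence

$$J^*\le2\sigma_0^2+3\delta\le2\sigma_0^2+\sigma_0^3. \tag{12}$$

**Step 4: the low-value case.** Let $T$ be any selection, with lists $\Lambda_u$ and size $2N\tau$. If $\tau>2/\sigma_0$, then $J(T)>2\sigma_0$. Assume from now on that $\tau\le2/\sigma_0$.

Each $\mathbf Q_u=\sum_{\alpha\in\Lambda_u}\mathbf P_{u,\alpha}$ is an orthogonal projector. For an inconsistent edge $f=uv$, put

$$\boldsymbol\phi=\big(\mathbf Q_u-\mathbf Q_v,\ -2(\mathbf t_u+\mathbf t_v)/\zeta,\ 0\big).$$

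Then $\langle\boldsymbol\phi,\mathbf y_f\rangle=-2$ and $\|\boldsymbol\phi\|^2\le n_f+8/\zeta^2$.

For $\alpha\in\Lambda_u$ we have $\alpha+s_f\notin\Lambda_v$. Bessel's inequality therefore gives $\langle\mathbf Q_v,\mathbf P_{u,\alpha}\rangle\le\theta_f$, and so

$$\langle\boldsymbol\phi,\mathbf a_{u,\alpha}-\mathbf y_f\rangle\ge1-\theta_f .$$

The same bound holds for the selected spectra at $v$. For a spectrum $\mathbf a$ at any other vertex, the first component contributes at least $-1$, so $\langle\boldsymbol\phi,\mathbf a-\mathbf y_f\rangle\ge1$. The last band contributes $\sigma_0^2$ to the error separately. Thus

$$e_f(T)\ge\sigma_0^2+\frac{(1-\theta_f)^2}{n_f+8/\zeta^2}\ge\sigma_0^2+\frac1{n_f+8/\zeta^2}-2\theta_f .$$

For a consistent edge, the last bound holds after subtracting one. Average over the edges, using Jensen's inequality, Lemma 3 and (11). This gives

$$\begin{aligned}J(T)&\ge\sigma_0^2\tau+\frac1{2\tau+8/\zeta^2}\\&=\sigma_0^2\Big(\tau+\frac4{\zeta^2}\Big)+\frac1{2(\tau+4/\zeta^2)}-\frac{4\sigma_0^2}{\zeta^2}\\&\ge\sqrt2\,\sigma_0-4\sigma_0^{3/2}.\end{aligned} \tag{13}$$

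**Step 5: the gap.** The quotient of (13) and (12) is

$$\frac{1-o(1)}{\sqrt2\,\sigma_0}=(1-o(1))\frac{R}{\sqrt8\,(1+\varepsilon/2)}\qquad(R\to\infty).$$

For large $R$, this exceeds $(1-\varepsilon)R/\sqrt8$ by a constant factor greater than one.

Finally, round the data and $\lambda$ to rational numbers. Moving every vector by at most $\xi$ changes the diameter and every distance to a convex hull by at most $2\xi$. Both the gap and the inequality $D<R\sigma$ are strict, so they survive sufficiently fine rounding. The supposed algorithm would then solve the problem in (UG) with bounded error, contradicting $\mathrm{NP}\not\subseteq\mathrm{BPP}$. □
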